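# The Cost of a Euclidean x-Step in Bregman ADMM for Nonseparable Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f(x)+g(y)+H(x,y)$ subject to $Ax+y=b$. Here $f$ is semiconvex, $A$ has full column rank, and the smooth part is $L$-smooth only relative to a kernel $h$ on $\mathbb R^m$, $m\ge2$. We ask what it costs to keep the Euclidean $x$-step of the alternating direction method of multipliers (ADMM). The answer is governed by the dilatation $K$ of $h$, which for a $C^2$ kernel is the supremum of the condition numbers of its Hessians. It can be finite when $\nabla h$ is not Lipschitz and $h$ is not strongly convex.

For finite $K$, we reach an $\varepsilon$-stationary point in $O(\sqrt K\log^2(2K/\alpha)\,L\Delta/\varepsilon)$ Euclidean ADMM steps, where $\Delta$ is the initial gap and $\alpha>0$ is the symmetry coefficient of $h$. The iterates converge if the objective has bounded level sets and the Kurdyka–Łojasiewicz property. Conversely, in high dimension every deterministic method needs $\Omega(\sqrt K\,L\Delta/\varepsilon)$ Euclidean $x$-steps in the worst case, even if it knows the smooth part completely.

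We also treat the hybrid Euclidean–Bregman ADMM, with a variable Euclidean penalty and the coupling absorbed into the smooth block. For strongly convex $C^2$ kernels, it has a convergence threshold proportional to $L$ if and only if $K$ is finite, that is, if and only if $\nabla h$ is quasiconformal.

## Keywords

Nonseparable Nonconvex Optimization, Bregman ADMM, Quasiconformal Mapping, Oracle Complexity, Kurdyka–Łojasiewicz Inequality

## 1. Introduction

This paper concerns the problem
$$\min\ f(x)+g(y)+H(x,y)\qquad\text{s.t.}\quad Ax+y=b, \tag{1}$$
in which $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g$ and $H$ are continuously differentiable, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Throughout, $m\ge2$.

Guo, Han and Wu [2] proved convergence of the classical ADMM for (1). They require a Lipschitz gradient of $g$, which excludes even quartic losses. Relative smoothness [4] [5] replaces this requirement by a comparison with a convex kernel $h$. For $H=0$, Tan and Guo [3] brought it into ADMM by placing the Bregman distance $D_h$ in both subproblems. However, a function with a cheap Euclidean proximal map need not have a cheap Bregman one.

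The paper [1], from which we start, keeps the $x$-step Euclidean. After replacing $h(y)$ by $h(-y)$, its hybrid iteration reads
$$\begin{cases}
x_{k+1}\in\arg\min_x\{f(x)+H(x,y_k)+\lambda_k^TAx+\tfrac{\beta_1}{2}\|Ax+y_k-b\|^2\},\\
y_{k+1}\in\arg\min_y\{g(y)+H(x_{k+1},y)+\lambda_k^Ty+\beta_2D_h(y,b-Ax_{k+1})\},\\
\lambda_{k+1}=\lambda_k+\beta_2\big(\nabla h(y_{k+1})-\nabla h(b-Ax_{k+1})\big).
\end{cases}\tag{2}$$
The analysis in [1] assumes a $\mu_h$-strongly convex kernel and bounded iterates, and uses a Lipschitz constant $L_h$ of $\nabla h$ on a bounded set. It sets $\beta_1=L_h\beta_2$, and its threshold for $\beta_2$ grows with $L_h$. A Lipschitz constant is therefore still needed. This leaves the underlying question: *when can a Euclidean $x$-step be combined with relative smoothness, and at what cost?*

We answer in terms of the dilatation $K$ of $h$ (Definition 2.3). Unlike $L_h/\mu_h$, it compares curvatures only at the same point. For example, $\frac14\|y\|^4+\frac12\|y\|^2$ has $K=3$, whereas $\frac14\sum_i y_i^4+\frac12\|y\|^2$ has $K=\infty$. Exact Bregman steps reach an $\varepsilon$-stationary point in $O(L\Delta/\varepsilon)$ iterations [5]. Under Assumption 3.1 we prove the following.

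1. If $K<\infty$, Euclidean steps achieve the same at an extra factor $O(\sqrt K\log^2(2K/\alpha))$. The iterates converge for level-bounded Kurdyka–Łojasiewicz (KL) objectives. No Lipschitz gradient or strong convexity is needed, even locally (Theorems 3.1 and 3.2).
2. In high dimension, no deterministic method can avoid the factor $\sqrt K$ (Theorem 3.3).
3. For strongly convex $C^2$ kernels, iteration (2) with variable $\beta_1$, applied to the reformulation (3) below, has a threshold $\beta_2\ge cL$ with $c$ depending only on $h$ exactly when $K<\infty$ (Theorem 3.4).

To describe the method, suppose as in [1] that $f+\frac\omega2\|\cdot\|^2$ is convex and $A^TA\succeq\mu I$, with $\omega\ge0$ and $\mu>0$. Put $X(y)=(A^TA)^{-1}A^T(b-y)$ and
$$P(y)=\begin{cases}f(X(y))+\frac{\omega}{2\mu}\|y\|^2,& b-y\in\operatorname{range}A,\\+\infty,&\text{otherwise,}\end{cases}\qquad G(y)=g(y)+H(X(y),y)-\frac{\omega}{2\mu}\|y\|^2. \tag{3}$$
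Then (1) is the problem of minimizing $F=P+G$, and $P$ is proper, closed and convex. Evaluating its Euclidean proximal map means minimizing $f(x)$ plus a multiple of $\|Ax-v\|^2$ for a given $v$. This is a classical $x$-step.

At an iterate $y_k$ we form the model
$$\Phi_k(y)=\langle\nabla G(y_k),y\rangle+2L\,D_h(y,y_k). \tag{4}$$
We minimize $P+\Phi_k$ approximately by the following anchored ADMM, in which $p$ plays the role of $-\lambda$:
$$\begin{cases}
(\bar y,\bar p)=(1-\theta)(y^t,p^t)+\theta(y^0,p^0),\\
u^{t+1}=\arg\min_u\{P(u)+\langle\bar p,u\rangle+\frac\beta2\|u-\bar y\|^2\},\\
y^{t+1}=\arg\min_y\{\Phi_k(y)-\langle\bar p,y\rangle+\frac\beta2\|u^{t+1}-y\|^2\},\\
p^{t+1}=\bar p+\beta(u^{t+1}-y^{t+1}).
\end{cases}\tag{5}$$
Each step uses one Euclidean proximal map of $P$ and one of $h$. The main observation is that, when $\beta$ balances the primal and dual displacements, $O(\sqrt K)$ steps halve the *product* of the primal and dual errors. We need not know which of the two errors has decreased.

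When $L_h/\mu_h$ is finite, an upper bound with $L_h/\mu_h$ in place of $K$ follows from the linear rate of tuned ADMM [6]. Zhang [7] bounds the condition number of the kernel on sets of fixed diameter in order to analyze variance reduction, while retaining Bregman proximal steps. Wang, Fadili and Ochs [8] reduce one Bregman proximal map to another when the kernels differ by a low-rank term. Li, Zhu and Li [9] study saddle avoidance for an ADMM with Bregman terms in both blocks.

Several ingredients are borrowed. Kernels of finite dilatation were studied in geometric analysis by Kovalev and Maldonado [10] [11]. Anchoring goes back to Browder and Halpern [13]. Balancing rules appear in [14] [15], and bisection for a self-consistent step size appears in [16]. Our KL argument adapts [17]. The lower bound uses the chain and resisting-oracle techniques of [18] [19]; a bound of similar shape for distributed optimization is in [20].

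Section 2 develops the geometry of the kernel. Section 3 proves the main results, and Section 4 concludes.

## 2. Preliminaries

**Definition 2.1.** A *kernel* is a strictly convex $C^1$ function $h:\mathbb R^m\to\mathbb R$ such that $h(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. For differentiable $\psi$, write $D_\psi(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$. We also put
$$W(u,v)=\|u-v\|\,\|\nabla h(u)-\nabla h(v)\|.$$

By the Cauchy–Schwarz inequality,
$$D_h(u,v)+D_h(v,u)=\langle\nabla h(u)-\nabla h(v),u-v\rangle\le W(u,v). \tag{6}$$
The conjugate $h^*$ is a kernel, with $\nabla h^*=(\nabla h)^{-1}$ and $D_{h^*}(\nabla h(v),\nabla h(u))=D_h(u,v)$.

**Definition 2.2.** [5] The pair $(G,h)$ is *$L$-smooth adaptable* if $Lh+G$ and $Lh-G$ are convex. Equivalently,
$$|D_G(u,v)|\le L\,D_h(u,v)\quad\text{for all }u,v. \tag{7}$$

**Definition 2.3.** The *dilatation* of $h$ is the least $K\ge1$ such that
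$$\langle\nabla h(u)-\nabla h(v),u-v\rangle\ge\frac{2\sqrt K}{K+1}\,W(u,v)\quad\text{for all }u,v. \tag{8}$$
If there is no such number, then $K=\infty$. The *symmetry coefficient* [4] is
$$\alpha=\inf_{u\ne v}\frac{D_h(u,v)}{D_h(v,u)}\in[0,1].$$

The constant in (8) is at least $K^{-1/2}$. The kernels $h$ and $h^*$ have the same $K$ and the same $\alpha$.

**Lemma 2.1.** ([10]; see also [12, Theorem 1.3]) *Let $m\ge2$ and $\delta>0$. Let $B:\mathbb R^m\to\mathbb R^m$ be nonconstant, with $\langle Bu-Bv,u-v\rangle\ge\delta\|Bu-Bv\|\|u-v\|$ for all $u,v$. Then $B$ is injective, and there is a homeomorphism $\eta$ of $[0,\infty)$, depending only on $\delta$, such that*
$$\frac{\|Bu-Bv\|}{\|Bw-Bv\|}\le\eta\Big(\frac{\|u-v\|}{\|w-v\|}\Big)\qquad(w\ne v).$$

Apply this to $\nabla h$ with $w=(u+v)/2$. We obtain
$$D_h(u,v)\ge\tfrac12\langle\nabla h(w)-\nabla h(v),u-v\rangle\ge\frac{W(u,v)}{2\eta(2)\sqrt K}.$$
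Hence, when $K<\infty$, the coefficient $\alpha$ has a positive lower bound that depends only on $K$.

**Remark 2.1.** If $h$ is $C^2$ with positive definite Hessian, then $K=\sup_y\operatorname{cond}\nabla^2h(y)$. Indeed, for a positive definite matrix $B$ of condition number $\kappa$, the Kantorovich inequality gives
$$\min_{v\neq0}\frac{\langle Bv,v\rangle}{\|Bv\|\|v\|}=\frac{2\sqrt\kappa}{\kappa+1}.$$
Letting $u\to v$ in (8) proves one inequality. The other follows by averaging the Hessian along a segment, since matrices of condition number at most $\kappa$ form a convex cone. Thus $K<\infty$ says that $\nabla h$ is quasiconformal.

Upper bounds on $K$ and lower bounds on $\alpha$ are preserved by sums, and $\alpha$ is affinely invariant. Consider, for example, $h(y)=\sum_i\|B_iy-a_i\|^{p_i}$ with invertible $B_i$ and $p_i>1$. Segments that avoid the singular points are dense, so
$$K\le\max_i\Big[\max\{p_i-1,(p_i-1)^{-1}\}\operatorname{cond}(B_i^TB_i)\Big].$$
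For these kernels, $\alpha$ is bounded below in terms of the exponents alone.

The next lemma is a quantitative form of the roundness of Bregman balls found in [11].

**Lemma 2.2.** *Let $K<\infty$, and put $\Gamma=24\sqrt K/\alpha^2$ and $\Theta=\Gamma^{4/\alpha}$. For all $u,v,w$ the following hold.*

1) *$D_h(v+t(u-v),v)\le t^{1+1/\alpha}D_h(u,v)$ for $t\ge1$.*

2) *If $\psi$ is differentiable and both $\psi$ and $h-\psi$ are convex, then*
$$\|u-v\|\,\|\nabla\psi(w)-\nabla\psi(v)\|\le\Gamma\big(D_h(u,v)+D_h(w,v)\big).$$

3) *If $\|w-v\|\le2\|u-v\|$, then $\|\nabla h(w)-\nabla h(v)\|\le\Theta\|\nabla h(u)-\nabla h(v)\|$. The same implication holds with points and gradients interchanged.*

**Proof.** We may assume $u\ne v=0$, $h(0)=0$ and $\nabla h(0)=0$. Then $h=D_h(\cdot,0)$, and (6) gives
$$h(z)\le\langle\nabla h(z),z\rangle\le(1+1/\alpha)h(z).$$
Integrating the second inequality along a ray proves 1).

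We next show that
$$h(z)\le\frac2\alpha h(u)\qquad\text{whenever}\qquad\|z\|\le\frac{\alpha\|u\|}{12\sqrt K}. \tag{9}$$
Let $\|e\|\le\|u\|/(3\sqrt K)$ and $x=(u+e)/2$, so that $\|x\|\ge\|u\|/3$. By convexity and (8),
$$h(u)-h(x)\ge\langle\nabla h(x),x-e\rangle\ge\|\nabla h(x)\|\big(K^{-1/2}\|x\|-\|e\|\big)\ge0.$$
For $u'=-\alpha u/2$ we have
$$D_h(u,u')=h(u)-h(u')+(1+\tfrac2\alpha)\langle\nabla h(u'),u'\rangle\ge\tfrac2\alpha h(u'),$$
$$D_h(u',u)=h(u')-h(u)+(1+\tfrac\alpha2)\langle\nabla h(u),u\rangle\le h(u')+\tfrac2\alpha h(u).$$
Since $\alpha D_h(u,u')\le D_h(u',u)$, it follows that $h(u')\le\frac2\alpha h(u)$. The convex combination $(\alpha x+u')/(1+\alpha)$ equals $\alpha e/(2+2\alpha)$. As $e$ varies, these points cover the ball in (9), which proves (9).

For 2), the three-point identity gives, for $z$ in that ball,
$$\langle\nabla\psi(w)-\nabla\psi(0),z\rangle=D_\psi(z,0)+D_\psi(0,w)-D_\psi(z,w)\le\tfrac2\alpha h(u)+\tfrac1\alpha h(w).$$
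Maximizing over $z$ proves 2).

For 3), the point $w/\Gamma$ lies in the same ball. Hence $h(w)\le\frac2\alpha\Gamma^{1+1/\alpha}h(u)$ by 1). Now 2) gives $\|u\|\|\nabla h(w)\|\le\Gamma^{3+1/\alpha}h(u)\le\Theta\|u\|\|\nabla h(u)\|$. Applying this to $h^*$ proves the last assertion. ∎

**Remark 2.2.** Part 2) with $\psi=h$ yields
$$W(u,v)\le2\Gamma D_h(u,v),\qquad W(u,w)\le3\Gamma\big(W(u,v)+W(w,v)\big). \tag{10}$$
If $(G,h)$ is $L$-smooth adaptable, we may also take $\psi=(Lh\pm G)/(2L)$. This gives
$$\|u-v\|\,\|\nabla G(w)-\nabla G(v)\|\le2L\Gamma\big(W(u,v)+W(w,v)\big). \tag{11}$$
In particular, $\|\nabla G(u)-\nabla G(v)\|\le4L\Gamma\|\nabla h(u)-\nabla h(v)\|$.

**Definition 2.4.** [17] Let $\partial$ denote the limiting subdifferential. A proper lower semicontinuous $F$ is a *KL function* if each $\bar u\in\operatorname{dom}\partial F$ has the following property. There are $\nu>0$ and a continuous concave $\varphi:[0,\nu)\to\mathbb R_+$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,\nu)$, such that
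$$\varphi'(F(u)-F(\bar u))\operatorname{dist}(0,\partial F(u))\ge1$$
for all $u$ near $\bar u$ with $0<F(u)-F(\bar u)<\nu$.

**Lemma 2.3.** [17] *If a KL function is constant on a compact set $\Omega\subset\operatorname{dom}\partial F$, then a single pair $(\nu,\varphi)$ works on a neighborhood of $\Omega$.*

## 3. Convergence Analysis

The optimality conditions of (5) are
$$p^{t+1}=\nabla\Phi_k(y^{t+1}),\qquad -p^{t+1}-\beta(y^{t+1}-\bar y)\in\partial P(u^{t+1}). \tag{12}$$

**Assumption 3.1.** The function $f+\frac\omega2\|\cdot\|^2$ is convex, and $A^TA\succeq\mu I$ with $\mu>0$. With $P$ and $G$ as in (3), the pair $(G,h)$ is $L$-smooth adaptable for a kernel $h$, and $F=P+G$ is bounded below.

Smooth adaptability holds, for example, for all polynomials $g,H$ of degree at most $p$, where $p\ge2$, with $h=\frac1p\|\cdot\|^p+\frac12\|\cdot\|^2$ and a suitable $L$. **Up to and including Theorem 3.2, Assumption 3.1 holds and $K<\infty$.**

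We call $y$ *critical* if $0\in\partial F(y)=\partial P(y)+\nabla G(y)$. For such a point, put $x=X(y)$ and $\lambda=-\nabla g(y)-\nabla_yH(x,y)$. Composing with $x\mapsto b-Ax$ gives the KKT conditions of (1):
$$Ax+y=b,\qquad0\in\partial f(x)+\nabla_xH(x,y)+A^T\lambda.$$

We measure stationarity by the usual Bregman residual [5] [7]. Let
$$T(y)=\arg\min_u\{P(u)+\langle\nabla G(y),u\rangle+2LD_h(u,y)\}.$$
Call $y$ *$\varepsilon$-stationary* if $L^2D_h(T(y),y)\le\varepsilon$. For $P=0$ and $h=\frac12\|\cdot\|^2$, this means $\|\nabla G(y)\|^2\le8\varepsilon$. The map $T$ is used only in the analysis.

Fix the following constants, which depend only on the kernel and are not optimized:
$$\theta=\frac1{120\sqrt K},\quad N=\lceil6/\theta\rceil,\quad J=\lceil\log_2(12\Gamma)\rceil,\quad I=\lceil\log_2(32\cdot50^J\Theta^2)\rceil.$$

A *trial* with anchor $z$ and penalty $\beta$ runs $N$ steps of (5) from $(y^0,p^0)=(z,\nabla\Phi_k(z))$ and outputs $z'=y^N$. Its *length* is
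$$d=\max\big\{\|z'-z\|,\ \|\nabla\Phi_k(z')-\nabla\Phi_k(z)\|/\beta\big\}.$$
The trial is *high* if $d=\|z'-z\|$, and *low* otherwise.

A *bracket* consists of a low trial at $\beta/2$ and a high trial at $\beta$, with the same anchor. Its *selected point* is the output of a trial of smaller length among the two. Given a low trial at $\bar\beta2^{-i}$ and a high trial at $\bar\beta2^i$, bisection on the integer exponent finds a bracket within $\lceil\log_2(2i)\rceil$ further trials. This requires no monotonicity in $\beta$.

**Algorithm 3.1.** Choose $y_0\in\operatorname{dom}P$ and $\bar\beta>0$. For $k=0,1,\dots$, form $\Phi_k$ and perform two steps.

- *Step 1.* With anchor $y_k$, run trials at $\bar\beta2^{-i}$ and $\bar\beta2^i$ for $i=1,2,4,\dots$, until the first is low and the second is high. Bisect, and reset $\bar\beta$ to the larger penalty of the resulting bracket. If a trial outputs $y_k$, terminate and keep the sequence constant.
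- *Step 2.* Set $z=y_k$ and repeat the following at most $J$ times. Run trials with anchor $z$ at $\bar\beta2^{-I}$ and $\bar\beta2^I$. If the first is low and the second is high, bisect and replace $z$ by the selected point. Otherwise leave the loop. Finally, set $y_{k+1}=z$.

For the next two lemmas, fix $k$ and write $\Phi=\Phi_k$, $u^*=T(y_k)$ and $p^*=\nabla\Phi(u^*)$. Then $-p^*\in\partial P(u^*)$. The errors of an anchor $z$ are
$$r=\|z-u^*\|,\qquad s=\|\nabla\Phi(z)-p^*\|,$$
and $r',s'$ denote those of the output $z'$. Differences of $\nabla\Phi$ are $2L$ times those of $\nabla h$, so (8) and Lemma 2.2 3) apply to $\nabla\Phi$.

**Lemma 3.1.** *Every trial satisfies $\min\{r',s'/\beta\}\le d/24$. A high trial satisfies $d\le2r$, and a low trial satisfies $\beta d\le2s$.*

**Proof.** Dividing $P$, $\Phi$ and the multipliers by $\beta$, we may take $\beta=1$. The reflections $\mathcal R_P=2\operatorname{prox}_P-\mathrm{Id}$ and $\mathcal R_\Phi=2\operatorname{prox}_\Phi-\mathrm{Id}$ are nonexpansive. The last three lines of (5) say that
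$$y^{t+1}+p^{t+1}=\tfrac12\big[(\bar y+\bar p)+\mathcal R_P(\bar y-\bar p)\big],\qquad y^{t+1}-p^{t+1}=\mathcal R_\Phi(y^{t+1}+p^{t+1}).$$
By the parallelogram law, the map $(\bar y,\bar p)\mapsto(y^{t+1},p^{t+1})$ is nonexpansive on $\mathbb R^{2m}$. Thus (5) is a $(1-\theta)$-contraction. Let $(\hat y,\hat p)$ be its fixed point. Since $(1-\theta)^N\le e^{-6}$,
$$\|(y^N,p^N)-(\hat y,\hat p)\|\le\frac{\sqrt2\,d}{e^6-1}\le\frac d{120}. \tag{13}$$
Put $\hat r=\|\hat y-u^*\|$, $\hat s=\|\hat p-p^*\|$ and $\hat d=\max\{\|\hat y-z\|,\|\hat p-p^0\|\}$. Then $\hat d\le1.01d$.

At the fixed point, (5) and (12) give $\hat p=\nabla\Phi(\hat y)$ and
$$-\hat p-\theta(\hat y-z)\in\partial P\big(\hat y+\theta(\hat p-p^0)\big).$$
Monotonicity of $\partial P$ yields
$$\big\langle\hat y-u^*+\theta(\hat p-p^0),\ \hat p-p^*+\theta(\hat y-z)\big\rangle\le0.$$
Expand, use (8), and divide by $\theta$:
$$120\,\hat r\hat s+\langle\hat y-u^*,\hat y-z\rangle+\langle\hat p-p^*,\hat p-p^0\rangle\le\hat d^2/120. \tag{14}$$
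In particular, $120\hat r\hat s\le\hat d\hat r+\hat d\hat s+\hat d^2/120$. If both $\hat r$ and $\hat s$ exceeded $\hat d/40$, each term on the right would be less than $40\hat r\hat s$. Hence $\min\{\hat r,\hat s\}\le\hat d/40$, and (13) gives $\min\{r',s'\}\le d/24$.

Now let the trial be high. If $r'\le d/24$, then $d\le r+r'$ gives $d\le2r$. Otherwise $s'\le d/24$, so $\hat s\le d/20$. By (14),
$$\langle\hat y-u^*,\hat y-z\rangle\le\hat s\hat d+\hat d^2/120\le0.06d^2.$$
Since $\|\hat y-z\|\ge0.99d$, we obtain
$$r^2\ge\|\hat y-z\|^2-2\langle\hat y-u^*,\hat y-z\rangle\ge0.86d^2.$$
Again $d\le2r$. The low case is identical, because (13) and (14) are symmetric in $y$ and $p$. ∎

A trial outputs its own anchor exactly when the anchor is $u^*$. One direction follows from the lemma, and the other holds because $(u^*,p^*)$ is then a fixed point of (5). Termination in Step 1 therefore occurs exactly at critical points.

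**Lemma 3.2.** *Let $z\ne u^*$ and $\sigma=s/r$.*

1) *A trial is low if $\beta\le\sigma/(4\Theta)$, and high if $\beta\ge4\Theta\sigma$.*

2) *The selected point of any bracket satisfies $r'\le5r$, $s'\le5s$ and $r's'\le rs/2$.*

**Proof.** 1) Suppose that a trial with $\beta\le\sigma/(4\Theta)$ is high. By Lemma 3.1,
$$\|\nabla\Phi(z')-\nabla\Phi(z)\|\le\beta d\le2\beta r\le s/(2\Theta).$$
Thus $s'\ge s/2>\beta d/24$, which forces $r'\le d/24$. It follows that $\|u^*-z\|\le2\|z'-z\|$. Lemma 2.2 3) now gives $s\le s/2$, a contradiction. The second assertion follows by interchanging points and gradients.

2) Let $d_1$ be the length of the high trial at $\beta$, and $d_2$ that of the low trial at $\beta/2$. Lemma 3.1 gives $d_1\le2r$ and $\beta d_2\le4s$. The selected trial has length $d=\min\{d_1,d_2\}$ and penalty $\beta'\le\beta$, so $d\le2r$ and $\beta'd\le4s$.

The triangle inequality gives $r'\le3r$ and $s'\le5s$. Lemma 3.1 also gives $r'\le r/12$ or $s'\le s/6$. In either case $r's'\le rs/2$. ∎

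For the outer iterates, put $u_0=y_0$, $u_{k+1}=T(y_k)$ and
$$R_k=\|u_{k+1}-y_k\|,\quad S_k=\|\nabla h(u_{k+1})-\nabla h(y_k)\|,\quad W_k=R_kS_k,\quad D_k=D_h(u_{k+1},y_k). \tag{15}$$
When $R_k>0$, let $\sigma_k=2LS_k/R_k$.

**Lemma 3.3.** *Algorithm 3.1 is well defined. For all $k\ge0$, with $D_{-1}=0$,*
$$W(u_{k+1},y_{k+1})\le D_k/6,\qquad F(u_{k+1})+LD_k\le F(u_k)+\tfrac L2D_{k-1}. \tag{16}$$

**Proof.** The first inequality is trivial if $R_k=0$, so let $R_k>0$. By Lemma 3.2 1), Step 1 ends, and it ends with
$$\sigma_k/(4\Theta)<\bar\beta<8\Theta\sigma_k. \tag{17}$$
Let $r_j,s_j$ be the errors after $j\le J$ replacements in Step 2. By Lemma 3.2 2), both $r_j/r_0$ and $s_j/s_0$ are at most $5^J$. If $r_js_j>2^{-J}r_0s_0$, then $s_j/r_j$ is within a factor $50^J$ of $s_0/r_0=\sigma_k$. By (17), the choice of $I$ and Lemma 3.2 1), the loop is then not left early.

Each replacement at least halves the product of the errors. So, however the loop ends, (10) gives
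$$W(u_{k+1},y_{k+1})\le2^{-J}W_k\le D_k/6.$$

For the second inequality, apply (7), then the minimality of $u_{k+1}$, then (7) again:
$$\begin{aligned}F(u_{k+1})+LD_k&\le P(u_{k+1})+G(y_k)+\langle\nabla G(y_k),u_{k+1}-y_k\rangle+2LD_k\\&\le P(u_k)+G(y_k)+\langle\nabla G(y_k),u_k-y_k\rangle+2LD_h(u_k,y_k)\\&\le F(u_k)+3LD_h(u_k,y_k).\end{aligned}$$
Finally, $D_h(u_k,y_k)\le W(u_k,y_k)\le D_{k-1}/6$. ∎

The next lemma is stated abstractly because it will also be applied to iteration (2).

**Lemma 3.4.** *Suppose that $F$ has bounded level sets. Let $\{y_k\}_{k\ge0}$ and $\{u_k\}_{k\ge1}\subset\operatorname{dom}P$ be any sequences, and define $R_k,S_k,W_k$ by (15). Suppose there are constants $c_1,c_2,c_3>0$ and numbers $e_k\in[c_1W_k,c_2W_k]$ such that*

a) *$F(u_{k+1})+2e_k\le F(u_k)+e_{k-1}$ for $k\ge1$;*

b) *$W(u_{k+1},y_{k+1})\le W_k$;*

c) *$\operatorname{dist}(0,\partial F(u_{k+1}))\le c_3S_k$.*

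*Then $\{y_k\}$ is bounded and all its cluster points are critical. If $F$ is a KL function, then $\sum_k\|y_{k+1}-y_k\|<\infty$.*

**Proof.** By a), the sequence $F(u_{k+1})+\frac32e_k$ decreases to a finite limit $F^*$. Put $E_k=F(u_{k+1})+\frac32e_k-F^*\ge0$. Then a) gives
$$e_k\le2(E_k-E_{k+1}). \tag{18}$$
Consequently $\{u_k\}$ is bounded, $W_k\to0$ and $F(u_k)\to F^*$.

By compactness, $D_h(u_{k+1}+e,u_{k+1})\ge c>0$ for all $k$ and all unit vectors $e$. Lemma 2.2 1) therefore gives
$$W_k\ge D_h(y_k,u_{k+1})\ge c\min\{1,R_k\}^{1+1/\alpha}. \tag{19}$$
Thus $R_k\to0$, and $S_k\to0$ by uniform continuity of $\nabla h$ on bounded sets. The two sequences are bounded and have the same compact cluster set $\Omega$.

Along a subsequence $u_k\to\bar u$, condition c) provides subgradients of $P$ at $u_k$ that tend to $-\nabla G(\bar u)$. The subgradient inequality and lower semicontinuity give $P(u_k)\to P(\bar u)$ and $-\nabla G(\bar u)\in\partial P(\bar u)$. So $\Omega$ consists of critical points, and $F=F^*$ on $\Omega$.

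Now let $F$ be a KL function. We claim that $\sum_kR_k<\infty$. If some $E_k$ vanishes, this follows from (18). Otherwise, take $\varphi$ from Lemma 2.3 and divide the large indices into two classes.

1) Suppose $F(u_{k+1})-F^*\ge E_k/2$. Since $\varphi'$ is nonincreasing, $c_3S_k\varphi'(E_k/2)\ge1$. By (18) and concavity,
$$R_k\le c_3\varphi'(E_k/2)W_k\le\frac{4c_3}{c_1}\big(\varphi(E_k/2)-\varphi(E_{k+1}/2)\big).$$
These terms are summable.

2) Otherwise $e_k>E_k/3$, so $E_{k+1}\le\frac56E_k$ by (18). Hence $E_k$ decays geometrically along this class. By (18) and (19), $R_k=O(E_k^{\alpha/(1+\alpha)})$, so these terms are also summable.

This proves the claim. Finally, Lemma 2.2 2) and b) give $\|y_{k+1}-u_{k+1}\|S_k\le2\Gamma W_k$. Thus $\|y_{k+1}-u_{k+1}\|\le2\Gamma R_k$; when $S_k=0$, this follows directly from b). Therefore $\|y_{k+1}-y_k\|\le(1+2\Gamma)R_k$. ∎

**Theorem 3.1.** *Let Assumption 3.1 hold with $K<\infty$, and let $F$ have bounded level sets. Then the sequence $\{y_k\}$ of Algorithm 3.1 is bounded and all its cluster points are critical. If $F$ is also a KL function, then $\{y_k\}$ has finite length, and $(X(y_k),y_k)$ converges to a KKT point of (1).*

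**Proof.** Apply Lemma 3.4 with $e_k=\frac L2D_k$, which is comparable to $W_k$ by (6) and (10). Conditions a) and b) follow from (16). The definition of $T$ gives
$$\nabla G(u_{k+1})-\nabla G(y_k)-2L\big(\nabla h(u_{k+1})-\nabla h(y_k)\big)\in\partial F(u_{k+1}),$$
so c) follows from Remark 2.2. ∎

We next count the steps.

**Theorem 3.2.** *Let Assumption 3.1 hold with $K<\infty$. Let $F(y_0)-\inf F\le\Delta$ and $\varepsilon>0$. Choose any $y_{-1}$ with $W(y_{-1},y_0)=\varepsilon/L^2$, and start from*
$$\bar\beta=2L\|\nabla h(y_{-1})-\nabla h(y_0)\|/\|y_{-1}-y_0\|.$$
*Then Algorithm 3.1 reaches an $\varepsilon$-stationary iterate after at most $2L\Delta/\varepsilon$ evaluations of $\nabla G$ and at most*
$$C\sqrt K\,\log^2\Big(\frac{2K}\alpha\Big)\frac{L\Delta}\varepsilon$$
*steps of (5), where $C$ is an absolute constant.*

**Proof.** Summing (16) gives $\sum_kD_k\le2\Delta/L$. Hence the first index $k_\varepsilon$ with $L^2D_{k_\varepsilon}\le\varepsilon$ is at most $2L\Delta/\varepsilon$. Each outer iteration evaluates $\nabla G$ once, and its Step 2 uses $O(J\log I)=O(\log^2\Gamma)$ trials.

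It remains to count the trials in Step 1. Define $R_{-1},S_{-1},W_{-1},\sigma_{-1}$ from the pair $(u_0,y_{-1})$, so that the initial penalty is $\sigma_{-1}$. By (17) and Lemma 3.2 1), Step 1 of iteration $k<k_\varepsilon$ uses at most
$$O\big(\log\Gamma+|\log(\sigma_k/\sigma_{k-1})|\big)$$
trials.

We have $W(u_k,y_k)\le W_{k-1}$, so $W(y_{k-1},y_k)\le6\Gamma W_{k-1}$ by (10). Use $R_{k-1}\le\|u_k-y_k\|+\|y_{k-1}-y_k\|$, and apply Lemma 2.2 2) at the base point $y_k$ to each term. This gives
$$R_{k-1}S_k\le7\Gamma^2(W_{k-1}+W_k).$$
The same argument gives the same bound for $R_kS_{k-1}$. Since $\sigma_k/\sigma_{k-1}=(R_{k-1}S_k)^2/(W_{k-1}W_k)$, and similarly for the reciprocal,
$$|\log(\sigma_k/\sigma_{k-1})|\le\log(196\Gamma^4)+|\log(W_k/W_{k-1})|.$$

For $0\le k<k_\varepsilon$, inequalities (6) and (10) yield
$$0\le\log(L^2W_k/\varepsilon)\le\log(2\Gamma)+L^2D_k/\varepsilon.$$
As $W_{-1}=\varepsilon/L^2$, we conclude that
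$$\sum_{0\le k<k_\varepsilon}|\log(W_k/W_{k-1})|\le2k_\varepsilon\log(2\Gamma)+4L\Delta/\varepsilon.$$
There are thus $O(\log^2\Gamma\cdot L\Delta/\varepsilon)$ trials in total, each with $N=O(\sqrt K)$ steps. ∎

We now show that the factor $\sqrt K$ is necessary. By a *deterministic Euclidean method* we mean any deterministic procedure that knows $G,h,L,\Delta,\varepsilon$ and $y_0$, but learns about $P$ only through calls to $\operatorname{prox}_{P/\beta}$, at points and penalties of its choice. It may propose one point before the first call and one after each call. Algorithm 3.1 is such a method.

**Theorem 3.3.** *Let $K\ge1$ and $L\Delta/\varepsilon\ge48000$, and put $q=\lfloor\sqrt K\,L\Delta/(12000\varepsilon)\rfloor$. In a dimension $m=O(q)$, there are a quadratic kernel $h$ with dilatation $K$ and $\alpha=1$, a quadratic $G$ with $(G,h)$ $L$-smooth adaptable, and a point $y_0$ with the following property.*

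*For every deterministic Euclidean method, there is a rotated box whose indicator function $P$ satisfies $F(y_0)-\inf F\le\Delta$, and for which no point proposed within $q$ calls is $\varepsilon$-stationary.*

These are instances of (1) with $A=-\mathrm{Id}$, $b=0$ and $H=0$.

**Proof.** We first work with $L=1$ and rescale at the end. Put $\ell=\lceil2\sqrt K\rceil$, so that $\ell^2/9\le K\le\ell^2/4$, and let $M=q+2\ell$. Write $y=(y',y'')$, with both halves in $\mathbb R^{M+4q+2}$, and set
$$h(y)=\tfrac12\|y'\|^2+\tfrac K2\|y''\|^2,\qquad G(y)=-\tfrac12\|y'\|^2+\tfrac K2\|y''\|^2,\qquad\|y\|_h^2=2h(y).$$

*The box.* Let $a_1,\dots,a_M$ be orthonormal, and put $a_0=a_{M+1}=0$. The vectors $v_i=\frac12(a_i+a_{i+1},\,a_i-a_{i+1})$, $0\le i\le M$, are mutually orthogonal. Define
$$Y(t)=\sum_{i=0}^Mt_iv_i=\sum_{i=1}^M\Big(\frac{t_i+t_{i-1}}2a_i,\ \frac{t_i-t_{i-1}}2a_i\Big),\qquad\mathcal B=\{Y(t):t_0=1,\ 0\le t_i\le1\}.$$
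Take $y_0=Y(t)$ with $t_i=\max\{0,1-i/\ell\}$. This point involves only $a_1,\dots,a_\ell$, which we fix in advance. Moreover,
$$G(y_0)-\min_{\mathcal B}G\le K/(8\ell)+M/2\le M.$$

*The resisting oracle.* When the $j$-th query arrives, choose $a_{\ell+j}$ orthogonal to the previous $a_i$ and to both halves of all queries and proposals made so far. Each later vector is chosen in the same way, so this query is orthogonal to $v_i$ for every $i\ge\ell+j$.

Projection onto $\mathcal B$ clips each coefficient separately. The answer therefore has $t_i=0$ for $i\ge\ell+j$ and depends only on vectors already chosen. After the last proposal, choose the remaining $\ell$ vectors by the same rule. Both halves of every proposal $y$ are then orthogonal to $a_i$ for all $i>M-\ell$.

*The residual.* For such a point $y$, let $u=T(y)=Y(t)$, and let $j$ be the last index with $t_j=1$.

If $j>M-\ell$, then
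$$\|u-y\|_h^2\ge\frac14\sum_{i>M-\ell}\big[(t_i+t_{i-1})^2+K(t_i-t_{i-1})^2\big].$$
Either all of $t_{M-\ell},\dots,t_M$ are at least $\frac12$, or their total variation is at least $\frac12$. The right side is accordingly at least $\ell/4$, or at least $K/(16\ell)\ge\ell/144$.

If $j\le M-\ell$, put $\tau_i=\sin(\pi(i-j)/\ell)$ for $j\le i\le j+\ell$, and $\tau_i=0$ elsewhere. Then $Y(\tau)$ is a feasible direction at $u$, and $\|Y(\tau)\|_h^2\le2\ell$. The optimality condition $\langle\nabla G(y)+2\nabla h(u-y),Y(\tau)\rangle\ge0$ implies
$$\langle\nabla G(u),Y(\tau)\rangle\ge-3\sqrt{2\ell}\,\|u-y\|_h.$$
The left side equals
$$\frac14\sum_{i=j+1}^{j+\ell}\big[K(t_i-t_{i-1})(\tau_i-\tau_{i-1})-(t_i+t_{i-1})(\tau_i+\tau_{i-1})\big].$$
For $j<i<j+\ell$, the coefficient of $t_i$ is $\tau_i\big(K\sin^2\frac\pi{2\ell}-\cos^2\frac\pi{2\ell}\big)$. It is nonpositive because $\tan\frac\pi{2\ell}\le2/\ell\le K^{-1/2}$. The coefficients of $t_j$ and $t_{j+\ell}$ both equal $-\frac{K+1}4\sin\frac\pi\ell\le-\ell/18$. Since $t_j=1$ and $t\ge0$, we obtain $\|u-y\|_h^2\ge\ell/5832$.

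In both cases $D_h(T(y),y)>\ell/12000$.

*Rescaling.* Multiply $G$ by $L$, and dilate $\mathcal B$ and $y_0$ by $\rho$, where $\rho^2=12000\varepsilon/(L^2\ell)$. Every proposal then has $L^2D_h(T(y),y)>\varepsilon$. The initial gap is at most $L\rho^2M$. This is at most $\Delta$, because $q$ and $2\ell$ are each at most $\ell L\Delta/(24000\varepsilon)$. ∎

We finally return to the hybrid iteration (2). Apply it to $\min\{P(u)+G(y):y-u=0\}$, start from $\lambda_0=-\nabla G(y_0)$, and allow $\beta_1$ to vary. Then $\lambda_k=-\nabla G(y_k)$ for all $k$, and the iteration becomes
$$\begin{cases}u_{k+1}=\arg\min_u\{P(u)+\langle\nabla G(y_k),u\rangle+\frac{\beta_{1,k}}2\|u-y_k\|^2\},\\
\nabla G(y_{k+1})+\beta_2\nabla h(y_{k+1})=\nabla G(y_k)+\beta_2\nabla h(u_{k+1}).\end{cases}\tag{20}$$
When $H=0$ and $\omega=0$, this is iteration (2) for the original problem, with $u_k=b-Ax_k$. We replace the rule $\beta_1=L_h\beta_2$ of [1] by its secant version,
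$$\beta_{1,k}\|u_{k+1}-y_k\|=\beta_2\|\nabla h(u_{k+1})-\nabla h(y_k)\|. \tag{21}$$

**Theorem 3.4.** *Let $h$ be a strongly convex $C^2$ kernel on $\mathbb R^m$, $m\ge2$.*

1) *Suppose $K<\infty$, Assumption 3.1 holds, $F$ has bounded level sets, and $\beta_2\ge64\Gamma^2\Theta L$. Then (21) has a solution $\beta_{1,k}>0$ at every step. With any such choice, the conclusions of Theorem 3.1 hold for (20).*

2) *There is an absolute constant $c_0>0$ with the following property. Let $L,\beta_2>0$ satisfy $\max\{1,\beta_2/L\}<c_0\sqrt K$. Then there are a strongly convex $G$ with $(G,h)$ $L$-smooth adaptable, the indicator function $P$ of a segment, and a starting point from which (20) has period two for every choice of the penalties $\beta_{1,k}>0$.*

*In particular, a convergence threshold $\beta_2\ge cL$ with $c$ depending only on $h$ exists if and only if $K<\infty$.*

**Proof.** 1) The second line of (20) is uniquely solvable because $\beta_2>L$. Both sides of (21) are continuous in $\beta_{1,k}$. For small $\beta_{1,k}$, the left side is at most the right side, by strong convexity of $h$. For large $\beta_{1,k}$ the reverse holds, because $u_{k+1}$ stays bounded and $\nabla h$ is locally Lipschitz. Thus a solution exists.

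Use the notation (15) for the iterates of (20), and put $V_k=W(u_{k+1},y_{k+1})$. Take the inner product of the second line of (20) with $y_{k+1}-u_{k+1}$. By (8), and by (11) at the base point $u_{k+1}$,
$$\beta_2K^{-1/2}V_k\le2L\Gamma(3V_k+W_k).$$
Since $\sqrt K\le\Gamma$, this gives
$$V_k\le\frac{4L\Gamma^2}{\beta_2}W_k\le W_k. \tag{22}$$

For $k\ge1$, the subgradient inequality for $P$ at $u_{k+1}$, together with (7) and (21), yields
$$\begin{aligned}F(u_{k+1})-F(u_k)&\le D_G(u_{k+1},y_k)-D_G(u_k,y_k)-\beta_{1,k}\langle u_{k+1}-y_k,u_{k+1}-u_k\rangle\\&\le L(W_k+V_{k-1})-\beta_2W_k+\beta_2S_k\|u_k-y_k\|.\end{aligned}$$
If $\|u_k-y_k\|\le R_k/2$, then $S_k\|u_k-y_k\|\le W_k/2$. Otherwise, Lemma 2.2 3) gives $S_k\|u_k-y_k\|\le\Theta V_{k-1}$. In either case, (22) implies
$$F(u_{k+1})-F(u_k)\le-\tfrac{\beta_2}4W_k+8L\Gamma^2\Theta W_{k-1}\le-\tfrac{\beta_2}4W_k+\tfrac{\beta_2}8W_{k-1}.$$
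Also $\operatorname{dist}(0,\partial F(u_{k+1}))\le(4L\Gamma+\beta_2)S_k$, by (21) and Remark 2.2. Lemma 3.4 now applies with $e_k=\beta_2W_k/8$.

2) After replacing $L$ by $\min\{L,\beta_2\}$ and rescaling, we may assume $L=1\le\beta_2<c_0\sqrt K$. Let $\chi(\xi)$ be $\xi_1\xi_2$ times a fixed smooth radial cutoff that equals $1$ near the origin and vanishes outside the unit ball. Then $\|\nabla^2\chi\|\le C_0$ for an absolute constant $C_0\ge1$. Set $c_0=1/(104C_0)$.

By Remark 2.1, there is a point $\bar y$ at which $B=\nabla^2h(\bar y)$ has condition number $\kappa>(\beta_2/c_0)^2$. Use orthonormal coordinates in which $B$ is diagonal, with its smallest eigenvalue first and its largest second. Put
$$\gamma=1+\frac1{\beta_2},\qquad\tau=10\gamma+5\le25,\qquad\zeta=\frac{\tau\beta_2}{2\sqrt\kappa}\le\frac1{8C_0},$$
and define
$$G(y)=\tfrac12D_h(y,\bar y)+\zeta\rho^2\chi\big(B^{1/2}(y-\bar y)/\rho\big).$$
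For small $\rho>0$, we have $B\preceq2\nabla^2h$ on the support of the last term. Hence $\frac14\nabla^2h\preceq\nabla^2G\preceq\frac34\nabla^2h$ everywhere. Also $\nabla G(\bar y)=0$.

Write $B_G=\nabla^2G(\bar y)$, and let $v=(1,-\frac1{10},0,\dots,0)$. Direct calculation gives
$$w:=v+\frac2{\beta_2}B^{-1}B_Gv=\Big(-\frac12,\ -\frac\gamma{10}+\frac\tau\kappa,\ 0,\dots,0\Big).$$
The second coordinate lies in $[-\frac15,0]$, so $\langle v+w,w\rangle\le-\frac14+\frac3{50}<0$. Moreover, $\langle B_Gv,w\rangle>0$ because $B$ and $B_G$ are positive definite.

For $t>0$, put $y_\pm=\bar y\pm tv$ and define $u_\pm$ by
$$\beta_2\nabla h(u_\pm)=\beta_2\nabla h(y_\mp)+\nabla G(y_\mp)-\nabla G(y_\pm). \tag{23}$$
The inverse function theorem gives $u_\pm=\bar y\mp tw+o(t)$. For small $t$, therefore,
$$\langle\nabla G(y_\pm),u_\pm-u_\mp\rangle=-2t^2\langle B_Gv,w\rangle+o(t^2)<0,$$
$$\langle u_\pm-y_\pm,u_\pm-u_\mp\rangle=2t^2\langle v+w,w\rangle+o(t^2)<0.$$
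Fix such a $t$, and let $P$ be the indicator function of $[u_-,u_+]$. If $y_k=y_\pm$, these two inequalities force $u_{k+1}=u_\pm$ for every $\beta_{1,k}>0$. Then (23) forces $y_{k+1}=y_\mp$. The iterates alternate between two distinct points, whereas $F$ has exactly one critical point. ∎

**Remark 3.1.** Part 2) does not contradict [1], where the threshold depends on a Lipschitz constant on the region visited. It shows that, when $K=\infty$, no rule for $\beta_1$ can give a threshold that depends only on $L$ and $h$. This already happens for $\frac14\sum_iy_i^4+\frac12\|y\|^2$.

## 4. Conclusions

For semiconvex $f$, injective $A$ and kernels defined on all of $\mathbb R^m$, the dilatation determines how well a Euclidean $x$-step combines with relative smoothness. For deterministic methods in high dimension, the worst-case extra cost is $\sqrt K$, up to a factor $\log^2(2K/\alpha)$. For strongly convex $C^2$ kernels, finite dilatation is also the exact condition under which the hybrid iteration (20) has a penalty threshold proportional to $L$.

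We do not know whether the logarithmic factor, in particular its dependence on $\alpha$, is necessary. The lower bound does not cover randomized methods. The sufficient threshold in Theorem 3.4 is much larger than the necessary one, and the sharp threshold remains open.

## References

[1] The source paper: a convergence analysis of a variant Bregman ADMM for two-block linearly constrained nonseparable nonconvex problems (title and authors are omitted in the copy used).

[2] K. Guo, D. Han and T. Wu, Convergence of ADMM for optimization problems with nonseparable nonconvex objective and linear constraints. *Pacific J. Optim.* 14 (2018).

[3] L. Tan and K. Guo, Bregman ADMM: a new algorithm for nonconvex optimization with linear constraints. Reference [12] of [1].

[4] H. H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42 (2017).

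[5] J. Bolte, S. Sabach, M. Teboulle and Y. Vaisbourd, First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.* 28 (2018).

[6] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control* 62 (2017).

[7] J. Zhang, Stochastic Bregman proximal gradient method revisited: kernel conditioning and painless variance reduction. arXiv:2401.03155.

[8] S. Wang, J. Fadili and P. Ochs, Efficient Bregman proximal calculus and its applications. arXiv:2612.42052.

[9] S. Li, Z. Zhu and Q. Li, Second-order KKT guarantees for Bregman ADMM in nonconvex and non-Lipschitz optimization. arXiv:2606.28307.

[10] L. V. Kovalev, Quasiconformal geometry of monotone mappings. *J. London Math. Soc.* 75 (2007).

[11] L. V. Kovalev and D. Maldonado, Mappings with convex potentials and the quasiconformal Jacobian problem. *Illinois J. Math.* 49 (2005).

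[12] L. V. Kovalev, D. Maldonado and J.-M. Wu, Doubling measures, monotonicity, and quasiconformality. arXiv:math/0611110.

[13] B. Halpern, Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* 73 (1967).

[14] B. S. He, H. Yang and S. L. Wang, Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.* 106 (2000).

[15] D. Applegate et al., Practical large-scale linear programming using primal-dual hybrid gradient. *NeurIPS* (2021).

[16] Y. Carmon and O. Hinder, Making SGD parameter-free. *COLT* (2022).

[17] J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146 (2014).

[18] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I. *Math. Program.* 184 (2020).

[19] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives. *NeurIPS* (2016).

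[20] H. Sun and M. Hong, Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. *IEEE Trans. Signal Process.* 67 (2019).
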